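# The Parallel Complexity of Quasiconvex Minimization over Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient methods for constrained quasiconvex problems can use a cheap nonexpansive mapping in place of the metric projection. This paper determines the cost of that replacement when time is measured in rounds of polynomially many simultaneous evaluations. For a Lipschitz quasiconvex function and a firmly nonexpansive mapping on $\mathbb R^n$, reaching objective error $\varepsilon$ and fixed point residual $\delta$ takes
$$\min\{n,\varepsilon^{-2}\}+\min\{\sqrt n,(\varepsilon\delta)^{-1}\}$$
rounds, up to logarithmic factors. The lower bound holds for all randomized algorithms. The first term shows that quasiconvex minimization, unlike convex minimization, gains at most a logarithmic factor from parallelism. The second term is the price of giving up the projection. It is paid once, rather than at every subgradient step.

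## 1. Introduction

We study the minimization of a quasiconvex function $f$ over the fixed point set of a nonexpansive mapping $T$. Many ratio objectives are quasiconvex without being convex. Many constraint sets have expensive projections but are fixed point sets of cheap mappings.

When the projection is available, normalized subgradient steps reach error $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, just as for convex functions [2, 3]; see also [4, 5]. Hishinuma and Iiduka [1] replaced the projection by one Krasnosel'skii–Mann step, with the aim of saving running time. They proved subsequential convergence and estimated the objective error and the residual separately. Their analysis does not determine how long it takes to make both small at the same point, or whether another method could be faster.

We measure time by rounds of parallel evaluations, following Nemirovski [9]. For convex objectives, lower bounds appear in [9–11, 13], and smoothing gives a polynomial speedup [12]. In particular, Bubeck et al. [13] need only $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds. Smoothing does not preserve quasiconvexity, so these algorithms do not apply here. For fixed points alone, Halpern's iteration [6] takes $O(1/\delta)$ steps [7], which is optimal for deterministic sequential methods in high dimension [8].

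This paper settles the round complexity of the problem in [1], up to logarithms, in every regime of dimension and accuracy (Theorem 2.1). There are three parts.

The first is a separation between quasiconvex and convex minimization. Even without constraints, quasiconvex minimization needs $\tilde\Omega(\min\{n,\varepsilon^{-2}\})$ rounds. At $\varepsilon=n^{-1/2}$ this is nearly $n$, against $\tilde O(n^{2/3})$ for convex functions. At high accuracy our bound is $\Omega(n\log(1/\varepsilon)/\log Q)$ for $Q$ queries per round, the form that Nemirovski conjectured for convex problems [9].

The second is an algorithm in which the costs of the objective and the constraint add. Solving a projection subproblem at each iteration would multiply them. Our method evaluates subgradients at an extrapolated point and uses them to move the anchor of a Halpern-type iteration. Each such move decreases the same energy that controls the fixed point computation, so that computation is never restarted.

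The third is a matching lower bound for the cost of the constraint, valid even for a known linear objective.

Several ingredients have precedents. Hiding a string behind the first incorrect guess was used for separation oracles in [15]. A layered construction with exponentially different scales gives a nearly linear round bound for submodular minimization [14]. The wall function in Section 4.2 and the reuse of Gaussian samples follow ideas in [13]. Separating the costs of two oracles is the theme of gradient sliding [16], and our energy resembles those in [17]. The covariance balance in Section 3.2 comes from Gaussian variational approximation [18], and the hyperbolic cosine potential from interior point methods [19]. Extrapolated warm starts for Halpern's iteration appear in [20].

Section 2 states the problem and the main theorem. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 concludes. The appendices prove the technical lemmas.

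## 2. Mathematical Preliminaries

**Problem 2.1.** Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex, that is, let its sublevel sets be convex. Let $T:\mathbb R^n\to\mathbb R^n$ be firmly nonexpansive:
$$\langle Tx-Tx',\,(x-Tx)-(x'-Tx')\rangle\ge0\qquad(x,x'\in\mathbb R^n).\tag{1}$$
Minimize $f$ over $\operatorname{Fix}(T):=\{x:Tx=x\}$.

**Assumption 2.1.** The following hold throughout.

- (A1) $f$ is 1-Lipschitz.
- (A2) Problem 2.1 has a solution $x^\star$ in the closed unit ball $\mathbf B$.
- (A3) The tolerances satisfy $\varepsilon,\delta\in(0,1/100]$.

For a Lipschitz constant $L$ and a radius $R$, replace $\varepsilon$ by $\varepsilon/(LR)$ and $\delta$ by $\delta/R$. Put $f_\star:=f(x^\star)$. A point $x$ is an *$(\varepsilon,\delta)$-solution* if $f(x)\le f_\star+\varepsilon$ and $\|x-Tx\|\le\delta$. As in [1], we use the subdifferential
$$\partial^\star f(x):=\{g:\langle g,x'-x\rangle\le0\text{ whenever }f(x')<f(x)\}.$$
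It always contains a unit vector, by separation.

For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|$ the operator norm, and $\|\cdot\|_p$ the Schatten $p$-norm. We write $\|\cdot\|_F=\|\cdot\|_2$ and $\operatorname{sym}M=(M+M^\top)/2$.

**Definition 2.1.** A query at $x$ returns $f(x)$, a unit vector in $\partial^\star f(x)$, and $Tx$. A *$Q$-parallel algorithm* makes at most $Q$ queries per round, chosen using earlier answers and random bits. Computation between rounds is not counted. The algorithm *solves* Problem 2.1 if, on every instance, it returns an $(\varepsilon,\delta)$-solution with probability at least $2/3$.

**Theorem 2.1.** *Put $\mathcal N:=\min\{n,\varepsilon^{-2}\}+\min\{\sqrt n,(\varepsilon\delta)^{-1}\}$. There are absolute constants $c,C>0$ such that:*

*(a) with $Q=\lceil(n/(\varepsilon\delta))^C\rceil$, some $Q$-parallel algorithm solves Problem 2.1 in at most $C\mathcal N\ln^5(n/(\varepsilon\delta))$ rounds;*

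*(b) for every $Q\ge1$, every $Q$-parallel algorithm that solves Problem 2.1 needs at least $c\,\mathcal N/\ln(8Qn)-2$ rounds.*

The proof uses three propositions.

**Proposition 2.1** ([4, Proposition 2.1]). *If $f(x)>f_\star$ and $g\in\partial^\star f(x)$ is a unit vector, then $\langle g,x-x^\star\rangle\ge f(x)-f_\star$.*

*Proof.* For $0\le s<f(x)-f_\star$, (A1) gives $f(x^\star+sg)<f(x)$. Hence $\langle g,x^\star+sg-x\rangle\le0$. ∎

**Proposition 2.2.** *Let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Let $\xi,\xi'$ be jointly Gaussian, with means $u,u'$, positive definite covariances $\Gamma,\Gamma'$, and symmetric cross-covariance $C$. Put $b=\mathbb EG(\xi)$ and $H=\mathbb E\operatorname{sym}\nabla G(\xi)$, and define $b',H'$ likewise. Then*
$$\mathbb E\langle G(\xi)-G(\xi'),\xi-\xi'\rangle=\langle b-b',u-u'\rangle+\langle H,\Gamma-C\rangle+\langle H',\Gamma'-C\rangle.$$

*Proof.* Gaussian integration by parts gives $\mathbb E\langle G(\xi),\xi-u\rangle=\langle H,\Gamma\rangle$ and $\mathbb E\langle G(\xi),\xi'-u'\rangle=\langle H,C\rangle$. The same holds with $\xi$ and $\xi'$ exchanged. ∎

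For $\beta>0$ and symmetric $R$, put $\Phi(R):=\beta^{-1}\operatorname{tr}\cosh(\beta R)$. This function is convex, with gradient $\sinh(\beta R)$. Its Bregman divergence is
$$D(R,R'):=\Phi(R)-\Phi(R')-\langle\sinh(\beta R'),R-R'\rangle\ge0.$$

**Proposition 2.3.** *For $Y:=\sinh(\beta R)-\sinh(\beta R')$,*
$$\|Y\|_{4/3}^2\le\tfrac\beta2\big(\|\cosh\beta R\|_F+\|\cosh\beta R'\|_F\big)\langle Y,R-R'\rangle.$$

*Proof.* Let $(a_i,p_i)$ and $(a'_j,p'_j)$ be orthonormal eigensystems of $R$ and $R'$. Put $c_i=\cosh\beta a_i$ and $c'_j=\cosh\beta a'_j$. In these two bases, $Y$ has entries $Y_{ij}=(\sinh\beta a_i-\sinh\beta a'_j)\langle p_i,p'_j\rangle$, and $R-R'$ has entries $(a_i-a'_j)\langle p_i,p'_j\rangle$.

By convexity of $\cosh$, the difference quotient of $\sinh(\beta\,\cdot)$ between $a_i$ and $a'_j$ is at most $\beta(c_i+c'_j)/2$. Thus
$$\sum_{i,j}\frac{Y_{ij}^2}{c_i+c'_j}\le\frac\beta2\langle Y,R-R'\rangle.$$
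Write $Y=(\cosh\beta R)^{1/2}Y'+Y''(\cosh\beta R')^{1/2}$, where $Y'_{ij}=\sqrt{c_i}\,Y_{ij}/(c_i+c'_j)$ and $Y''_{ij}=\sqrt{c'_j}\,Y_{ij}/(c_i+c'_j)$. The sum above equals $\|Y'\|_F^2+\|Y''\|_F^2$. Hölder's inequality gives
$$\|Y\|_{4/3}\le\|\cosh\beta R\|_F^{1/2}\|Y'\|_F+\|\cosh\beta R'\|_F^{1/2}\|Y''\|_F,$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

## 3. Anchored Subgradient Method over a Fixed Point Set

The method maintains a weight $\lambda\ge0$, a point $x$, a residual vector $b$, and an anchor $y$. They determine the *extrapolated point*
$$z:=y-\lambda b.$$

> **Algorithm 1.** *Input:* a level $t$, the step size $v:=\varepsilon/6$, and a step rule.
>
> Set $x=y=0$, and initialize $\lambda=\lambda_0$ and $b$ according to the rule. Repeat:
>
> 1. *Subgradient steps.* Obtain $\tilde z$ with $\|\tilde z-z\|\le v$. While $f(\tilde z)>t$, take a unit $g\in\partial^\star f(\tilde z)$ and subtract $vg$ from both $y$ and $\tilde z$.
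> 2. *Fixed point step.* Keeping $y$, replace $(\lambda,x,b)$ by the triple $(\lambda^+,x^+,b^+)$ given by the rule, where $\lambda^+>\lambda$.

For a fixed point step, put
$$h:=1-\lambda/\lambda^+,\qquad z^+:=y-\lambda^+b^+,\qquad d:=\|x+(x^+-x)/h-z\|.$$
The step is *exact* if $x^+=(1-h)x+hz^+$; in that case $d=\|z^+-z\|$. Define the energy
$$\mathcal E:=\tfrac12\|z-x^\star\|^2+\lambda\langle b,x-x^\star\rangle.$$
Until Section 3.3, we suppose that
$$f_\star+2v\le t\le f_\star+3v.\tag{2}$$

**Lemma 3.1.** *(i) Each subgradient step decreases $\mathcal E$ by at least $v^2/2$.*

*(ii) An exact step satisfies*
$$\mathcal E^+=\mathcal E-\tfrac12d^2-\tfrac\lambda h\langle b^+-b,x^+-x\rangle.$$

*(iii) After $N$ fixed point steps, with $\omega_k:=(\lambda_{k+1}-\lambda_k)/\lambda_N$,*
$$f(x_N)\le f_\star+4v+\frac{\lambda_0}{\lambda_N}+\Big(\max_{k<N}\omega_k\sum_{k<N}d_k^2\Big)^{1/2}.$$

*Proof.* (i) Proposition 2.1 and (2) give $\langle g,\tilde z-x^\star\rangle\ge2v$, so $\langle g,z-x^\star\rangle\ge v$. The step replaces $z$ by $z-vg$ and leaves the second term of $\mathcal E$ unchanged.

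(ii) Since $z^+-z=\lambda b-\lambda^+b^+$, expanding the squares gives
$$\mathcal E^+-\mathcal E=-\tfrac12d^2+\lambda\langle b,z^+-x\rangle-\lambda^+\langle b^+,z^+-x^+\rangle.$$
Exactness gives $\lambda^+(z^+-x^+)=\lambda(z^+-x)=\lambda(x^+-x)/h$.

(iii) Put $p_k=x_k+(x_{k+1}-x_k)/h_k$. Then $\lambda_{k+1}x_{k+1}=\lambda_kx_k+(\lambda_{k+1}-\lambda_k)p_k$, so $x_N=\sum_k\omega_kp_k$. Let $z_k$ be the extrapolated point just before fixed point step $k$. It satisfies $f(z_k)\le t+v\le f_\star+4v$ and $\|p_k-z_k\|=d_k$.

By quasiconvexity, $f\le f_\star+4v$ at the convex combination $(\lambda_0/\lambda_N)x^\star+\sum_k\omega_kz_k$. This point is within $\lambda_0/\lambda_N+\sum_k\omega_kd_k$ of $x_N$. Apply (A1) and the Cauchy–Schwarz inequality. ∎

### 3.1. Unit step rule

Start with $\lambda_0=0$ and $b=0$, and set
$$\lambda^+=\lambda+1,\qquad u=\frac{\lambda x+y}{\lambda+1},\qquad x^+=Tu,\qquad b^+=u-Tu.$$
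This is Halpern's iteration with a moving anchor.

**Theorem 3.1.** *Under (2), the unit step rule makes at most $v^{-2}$ subgradient steps in total, and for all $N\ge1$,*
$$f(x_N)\le f_\star+4v+N^{-1/2},\qquad\|x_N-Tx_N\|\le\frac{2+1/v}{N}.$$
*Thus it finds an $(\varepsilon,\delta)$-solution with $O(\varepsilon^{-2}+(\varepsilon\delta)^{-1})$ queries.*

*Proof.* We have $z^+=\lambda^+x^+-\lambda x$, so each step is exact. By (1), $\lambda\langle b^+-b,x^+-x\rangle\ge0$ and $\mathcal E\ge\frac12\|z-x^\star\|^2$. Initially $\mathcal E\le1/2$. Lemma 3.1 therefore gives at most $v^{-2}$ subgradient steps, $\sum_kd_k^2\le1$, and the bound on $f(x_N)$.

Moreover, $\|z\|\le2$ and $\|y\|\le1/v$. With $x_N=Tu$, nonexpansivity gives $\|x_N-Tx_N\|\le\|u-x_N\|=\|y-z\|/N$. ∎

### 3.2. Long step rule

Parallel queries let $\lambda$ grow geometrically. Set
$$\mu=\Big(\frac{\varepsilon\delta}n\Big)^{10},\quad\ell=\ln\frac1\mu,\quad\beta=400\ell,\quad\kappa=10^{-13}\ell^{-5},\quad\bar h=\min\Big\{\sqrt{\frac\kappa n},\frac{v^2}{1008\ell}\Big\}.$$
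A quantity is *polynomially bounded* if its norm is at most $\mu^{-C}$ for an absolute constant $C$. The mapping
$$F(x):=(1+\mu)x-\operatorname{proj}_{\mathbf B}(Tx)$$
is $\mu$-strongly monotone and 3-Lipschitz.

A *state* is now a tuple $(\lambda,x,\Sigma,y)$ with $\Sigma\succ0$. For $X\sim N(x,\Sigma)$, define
$$b:=\mathbb EF(X),\qquad H:=\mathbb E\operatorname{sym}\nabla F(X),\qquad P:=n\lambda\,\Sigma^{1/2}H\Sigma^{1/2},$$
$$V:=2n\mathcal E+\Phi(P-I).$$
The initial state has $\Sigma=\mu^{-2}I$ and $\lambda_0=\mu^2/((1+\mu)n)$. The run stops as soon as $\lambda\ge1/\mu$. A state is *admissible* if
$$\lambda_0\le\lambda\le2/\mu\qquad\text{and}\qquad V\le3n+62n\ln(\lambda/\lambda_0).$$
For such a state, $\ln(\lambda/\lambda_0)\le4\ell$ and $V+4n\le252n\ell$.

**Lemma 3.2.** *The initial state is admissible. Every admissible state satisfies*
$$V+4n\ge n\|z-x^\star\|^2+n\lambda\,\mathbb E\|X-TX\|^2+\tfrac12\Phi(P-I),\tag{3}$$
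*as well as $\|P-I\|\le1/400$ and $n\lambda\mu\Sigma\preceq2I$. Its $x,y,z,\Sigma,\Sigma^{-1}$ are polynomially bounded.*

*Proof.* See Appendix A. ∎

The next lemma defines the long step rule.

**Lemma 3.3.** *Take an admissible state with $\lambda<1/\mu$. In $O(\ell)$ rounds of polynomially many evaluations of $T$, one can find, with probability at least $1-\mu$, a state with the same $y$, with $0<h\le\bar h$, and with*
$$V^+-V+\frac n4d^2+\frac{\kappa}{4h}\mathbf 1_{\{h<\bar h\}}\le62hn.\tag{4}$$

*Proof.* See Appendices B and C. ∎

**Theorem 3.2.** *Under (2), the long step rule returns an $(\varepsilon,\delta)$-solution, with probability at least $2/3$, in $O(\ell^3\varepsilon^{-2}+\ell^5\sqrt n)$ rounds of polynomially many queries.*

*Proof.* One round of Monte Carlo sampling provides $\tilde z$ with probability $1-\mu$. Suppose for now that all these estimates and all calls of Lemma 3.3 succeed.

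Since $h\le\ln(\lambda^+/\lambda)$, every state is admissible and $\sum_kh_k\le4\ell$. Let $K$ count the subgradient steps. Summing (4) and using Lemma 3.1(i) and (3), we obtain
$$nv^2K+\frac n4\sum_kd_k^2+\sum_{h_k<\bar h}\frac\kappa{4h_k}\le252n\ell.$$
Hence $K\le252\ell/v^2$ and $\sum_kd_k^2\le1008\ell$. At most $4\ell/\bar h$ steps have $h_k=\bar h$. By the Cauchy–Schwarz inequality, the number of other steps is at most
$$\Big(\sum_kh_k\sum_{h_k<\bar h}h_k^{-1}\Big)^{1/2}\le64\ell\sqrt{n/\kappa}.$$
This proves the round bound. A union bound over these steps gives the probability.

Since $\omega_k\le h_k\le\bar h$ and $\lambda_0/\lambda_N\le v$, Lemma 3.1(iii) gives $f(x)\le f_\star+6v=f_\star+\varepsilon$ at the final point $x$.

Put $A=\operatorname{Id}-T$. At the end, $\lambda\ge1/\mu$. Lemma 3.2 then gives $\operatorname{tr}\Sigma\le2$ and $\mathbb E\|AX\|^2\le\varrho^2:=252\ell\mu$. By (1),
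$$\mathbb E\|AX-Ax\|^2\le\mathbb E\langle AX-Ax,X-x\rangle=\mathbb E\langle AX,X-x\rangle\le\sqrt2\,\varrho.$$
Therefore $\|Ax\|\le\varrho+(\sqrt2\varrho)^{1/2}\le\delta$. ∎

### 3.3. Proof of Theorem 2.1(a)

Since $|f_\star-f(0)|\le1$, one of the levels $t\in f(0)+v\mathbb Z$ with $|t-f(0)|\le2$ satisfies (2). Run Algorithm 1 for all these levels simultaneously. Abandon any run that exceeds its budget or cannot continue. Among the outputs with residual at most $\delta$, return one with least objective value. If $\varepsilon^{-2}\le n$, the better of Theorems 3.1 and 3.2 gives the claim.

If $\varepsilon^{-2}>n$, apply the center of gravity method, starting from $2\mathbf B$. At the centroid $x$, cut with normal $x-Tx$ if $\|x-Tx\|>\delta$, and with a subgradient otherwise. By (1) and Proposition 2.1, the cut retains $x^\star+\min\{\varepsilon,\delta\}\mathbf B$ unless $x$ is an $(\varepsilon,\delta)$-solution.

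A half-space through the centroid retains at most the fraction $1-1/e$ of the volume [21]. Hence a solution occurs within $O(n\ln(1/(\varepsilon\delta)))$ steps. Select the output among the centroids as before. ∎

## 4. Lower Bounds

### 4.1. Unconstrained case

**Theorem 4.1.** *Put $m=\min\{n,\lfloor(7\varepsilon)^{-2}\rfloor\}$, $p=\lfloor\log_3(3/(7\varepsilon\sqrt m))\rfloor\ge1$, and $N=mp$. Even for $T=\operatorname{Id}$, a $Q$-parallel algorithm solving Problem 2.1 needs at least*
$$\frac{2N}{3\log_2(8Q)}-1$$
*rounds. This remains true if $f$ is $C^1$ with $\|\nabla f\|\ge\varepsilon/(3N)$ away from its minimizers, and each query also returns the germ of $f$ at the query point.*

Thus the difficulty does not come from flat regions or from an unhelpful choice of subgradients.

*Proof.* Draw $s\in\{0,1\}^N$ uniformly, and let $B_0=[-m^{-1/2},m^{-1/2}]^m\times\{0\}\subset\mathbf B$. Obtain $B_k$ from $B_{k-1}$ by keeping its lower or upper third along one coordinate, according to $s_k$. The first $m$ coordinates are used cyclically.

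Put $t_k=(2-k/N)\varepsilon$. Let $B(t)=B_0$ for $t\ge t_0$ and $B(t)=B_N$ for $t\le t_N$. On $[t_k,t_{k-1}]$, interpolate the one moving endpoint from $B_k$ to $B_{k-1}$, using $3\theta^2-2\theta^3$ with $\theta=N(t-t_k)/\varepsilon$. The boxes $B(t)$ increase with $t$. Their endpoints are $C^1$, with speed at most $2N/\varepsilon$.

Define $f(x)$ as the unique $t\ge0$ with $\operatorname{dist}(x,B(t))=t$. Then
$$\{f\le t\}=B(t)+t\mathbf B\qquad(t\ge0).$$
So $f$ is quasiconvex and 1-Lipschitz, and it attains its minimum $0$ on $B_N\subset\mathbf B$. Where $f>0$, the implicit function theorem shows that $f$ is $C^1$ and $\|\nabla f\|\ge(1+2N/\varepsilon)^{-1}$. The unit subgradient there is $\nabla f/\|\nabla f\|$.

Assign to each $x$ an address in $\{0,1\}^N$, independently of $s$: descend the tree of possible boxes, always taking the child on the same side of the bisecting hyperplane as $x$. Break ties in a fixed way. Let $k(x)$ be the first index where the address differs from $s$, or $N$ if there is none.

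If the first difference is at $k$, then
$$\operatorname{dist}(x,B_k)\ge3^{-p}m^{-1/2}>2\varepsilon,$$
so $f(x)>t_k$. On the open set $\{f>t_k\}$, the function depends only on $s_1,\dots,s_k$. Thus the answer at any $x$ is determined by $s_1,\dots,s_{k(x)}$. Also, $f(x)\le\varepsilon$ forces $k(x)=N$.

After round $j$, reveal the first $k_j$ bits of $s$, where $k_j$ is the largest $k(x)$ over all queries so far. Given the algorithm's random bits, $k_j$ is a stopping time for $s_1,s_2,\dots$, so the unrevealed bits remain uniform. A query can have $k(x)>k_j+i$ only if it matches the next $i$ bits. Therefore
$$\mathbb E(k_{j+1}-k_j)\le\sum_{i\ge0}\min\{1,Q2^{-i}\}\le\log_2(8Q).$$
Count the output as one more round. Success with probability $2/3$ after $J$ rounds implies $2N/3\le(J+1)\log_2(8Q)$. ∎

### 4.2. Linear objective case

**Theorem 4.2.** *Suppose $\delta\le\varepsilon$, and put*
$$M=\Big\lfloor\min\Big\{\frac1{100\varepsilon\delta},\ \frac18\sqrt{\frac n{\ln(8Qn)}}\Big\}\Big\rfloor.$$
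*Even for a known linear $f$, a $Q$-parallel algorithm solving Problem 2.1 needs at least $M/2-1$ rounds.*

*Proof.* Assume $M\ge2$. Put $m=\min\{\lfloor\varepsilon/\delta\rfloor,\lfloor M/2\rfloor\}$ and $N=M-m\ge M/2$. Then $m/M\ge50\varepsilon^2$.

Fix orthonormal vectors $e_{N+1},\dots,e_M$. Draw a uniformly random orthonormal system $e_1,\dots,e_N$ orthogonal to them, and write $x_j=\langle e_j,x\rangle$. Let $\gamma=1/(4M)$, $\alpha=M^{-1/2}$, and $\sigma=\gamma^2M$. Define
$$\omega(x)=\max\{\langle q,x\rangle:\|q\|\le1,\ |q_j|\le\gamma\ (j\le M)\},$$
$$\tilde Tx=\alpha e_1+\frac1{1+2\sigma}\sum_{j<M}[x_j-\gamma\omega(x)]_0^\alpha\,e_{j+1},\qquad f(x)=-\frac1{\sqrt m}\sum_{j=N+1}^Mx_j,$$
where $[\cdot]_0^\alpha$ is the projection onto $[0,\alpha]$.

*The instance is valid.* The function $\omega$ is a seminorm. Split $\Delta=x-x'$ into parts parallel and orthogonal to the span of the $e_j$. Then $\omega(\Delta)\le\sqrt\sigma\|\Delta_\parallel\|+\|\Delta_\perp\|$, so
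$$(1+2\sigma)\|\tilde Tx-\tilde Tx'\|\le(1+\sigma)\|\Delta_\parallel\|+\sqrt\sigma\|\Delta_\perp\|\le(1+2\sigma)\|\Delta\|.$$
Thus $T=(\operatorname{Id}+\tilde T)/2$ is firmly nonexpansive. Since $\tilde T$ maps into $\mathbf B$, Brouwer's theorem shows that $\operatorname{Fix}(T)$ is a nonempty compact subset of $\mathbf B$.

At a fixed point, $x_1=\alpha$ and $\omega(x)\le\gamma M\alpha$, so $x_{j+1}\ge x_j-3\sigma\alpha$. Hence every $x_j\ge13\alpha/16$, and
$$f_\star\le-\tfrac{13}{16}\sqrt{m/M}<-5\varepsilon.$$

*Each round reveals one vector.* Let $\Pi_k$ project onto the orthogonal complement of $e_1,\dots,e_k,e_{N+1},\dots,e_M$. Call $x$ *$k$-blind* if $|x_j|\le\gamma\|\Pi_kx\|$ for $k<j\le N$. Define $\omega_k$ by dropping the constraints with $k<j\le N$ from $\omega$. Then $\omega_k(x)\ge\|\Pi_kx\|$.

A maximizer $q$ for $\omega_k(x)$ can be chosen with $\Pi_kq$ a multiple of $\Pi_kx$. If $x$ is $k$-blind, this $q$ satisfies the dropped constraints. Then $\omega(x)=\omega_k(x)$, and the terms $k<j\le N$ of $\tilde Tx$ vanish. So, at $k$-blind points, $T$ agrees with a mapping $T_k$ that depends only on $e_1,\dots,e_{k+1}$ and the fixed vectors.

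Consider an algorithm with $N-1$ rounds, and regard its output as round $N$. Simulate it by answering round $i$ with $T_{i-1}$. The queries of round $i$ then depend only on $e_1,\dots,e_{i-1}$ and the random bits. Given these, each remaining $e_j$ is uniform on the unit sphere of a space of dimension $n'\ge n/2$. A spherical cap at height $\gamma$ has measure at most $e^{-n'\gamma^2/2}$ [22, Lemma 2.2].

Hence, except with probability $2QM^2e^{-n/(64M^2)}\le1/4$, every query in round $i$ is $(i-1)$-blind, for every $i$. On this event the simulation equals the real run, and the term $j=N$ vanishes at the output $x$.

*The output fails.* Suppose $\|x-Tx\|\le\delta$, and put $\Delta=x-\tilde Tx$. Then $x_{N+1}=\Delta_{N+1}$, and $x_{j+1}\le\max\{x_j,0\}+\Delta_{j+1}$. Thus $x_j\le2\delta\sqrt m$ for all $j>N$. It follows that
$$f(x)\ge-2m\delta\ge-2\varepsilon>f_\star+\varepsilon.$$
The average success probability is therefore at most $1/4$. ∎

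*Proof of Theorem 2.1(b).* If $\delta\le\varepsilon$, combine Theorems 4.1 and 4.2. If $\delta>\varepsilon$, the second term of $\mathcal N$ is at most the first, and Theorem 4.1 suffices. ∎

## 5. Conclusion

We determined the round complexity of quasiconvex minimization over a fixed point set up to logarithmic factors. The objective accounts for $\min\{n,\varepsilon^{-2}\}$ rounds, which are needed even with exact projections. Replacing the projection by an arbitrary firmly nonexpansive mapping adds $\min\{\sqrt n,(\varepsilon\delta)^{-1}\}$ rounds.

The unit step rule uses only vector operations between queries. The long step rule is an oracle complexity result: its batches are large polynomials, and we make no claim about its arithmetic cost. The least sufficient batch size and the exact logarithmic factors remain open.

## References

1. K. Hishinuma, H. Iiduka, Fixed point quasiconvex subgradient method, arXiv:1811.06708.
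2. Yu. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, *Matekon* 29 (1984).
3. K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.* 90 (2001).
4. I. V. Konnov, On convergence properties of a subgradient method, *Optim. Methods Softw.* 18 (2003).
5. Y. Hu, J. Li, C. K. W. Yu, Convergence rates of subgradient methods for quasi-convex optimization problems, arXiv:1910.10879.
6. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967).
7. F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021).
8. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *ICML* (2022).
9. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994).
10. E. Balkanski, Y. Singer, Parallelization does not accelerate convex optimization, arXiv:1808.03880.
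11. J. Diakonikolas, C. Guzmán, Lower bounds for parallel and randomized convex optimization, arXiv:1811.01903.
12. J. Duchi, P. Bartlett, M. Wainwright, Randomized smoothing for stochastic optimization, *SIAM J. Optim.* 22 (2012).
13. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655.
14. D. Chakrabarty, A. Graur, H. Jiang, A. Sidford, Improved lower bounds for submodular function minimization, *FOCS* (2022).
15. J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf, Convex optimization using quantum oracles, *Quantum* 4 (2020).
16. G. Lan, Gradient sliding for composite optimization, *Math. Program.* 159 (2016).
17. R. I. Boţ, E. R. Csetnek, D.-K. Nguyen, Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time, arXiv:2203.10947.
18. M. Opper, C. Archambeau, The variational Gaussian approximation revisited, *Neural Comput.* 21 (2009).
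19. M. B. Cohen, Y. T. Lee, Z. Song, Solving linear programs in the current matrix multiplication time, *STOC* (2019).
20. H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462.
21. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* 10 (1960).
22. K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press (1997).

## Appendix A. Proof of Lemma 3.2

Write $B=\operatorname{proj}_{\mathbf B}\circ T$. In the initial state, $\|B(X)\|\le1$ and Gaussian integration by parts give $\|\mathbb E\nabla B(X)\|\le\mu$. Hence $\|P-I\|\le\mu\le1/\beta$ and $\Phi(P-I)\le n$. Also $\|b\|\le1$, so $\mathcal E\le1$ and $V\le3n$.

By (1), $\|BX-x^\star\|^2\le\|X-x^\star\|^2-\|X-TX\|^2$. Together with $\langle X,X-x^\star\rangle\ge-1/4$, this yields
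$$\langle F(X),X-x^\star\rangle\ge\tfrac12\|X-TX\|^2-\mu/4.$$
Since $n\lambda\,\mathbb E\langle F(X),X-x\rangle=\operatorname{tr}P$ and $\lambda\mu\le2$, we get
$$2n\lambda\langle b,x-x^\star\rangle\ge n\lambda\,\mathbb E\|X-TX\|^2-n-2\operatorname{tr}P.$$
The scalar inequality $2s\le\cosh(\beta s)/(2\beta)+4/\beta$ gives $2\operatorname{tr}P\le3n+\frac12\Phi(P-I)$. This proves (3).

It follows that $e^{\beta\|P-I\|}\le2\beta\Phi(P-I)\le1008\beta n\ell\le1/\mu$, so $\|P-I\|\le1/400$. From $\mu I\preceq H\preceq3I$ we obtain $n\lambda\mu\Sigma\preceq P\preceq3n\lambda\Sigma$, which bounds $\Sigma$ and $\Sigma^{-1}$.

Inequality (3) bounds $z$. The inequalities $\lambda(\|x\|^2-3\|x\|-1)\le\lambda\langle b,x-x^\star\rangle\le V/(2n)$ bound $x$. Finally, $y=z+\lambda b$. ∎

## Appendix B. Local Properties of Gaussian Averages

Fix an admissible state and put $S=\Sigma^{1/2}$. The mapping $G(\xi):=n\lambda SF(x+S\xi)$ is monotone and $(6/\mu)$-Lipschitz.

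Consider pairs $w=(u,W)$, with $u\in\mathbb R^n$ and $W$ symmetric, normed by $\|w\|^2=\|u\|^2+\|W\|_F^2$. For $\Gamma=I+W\succ0$ and $\xi\sim N(u,\Gamma)$, define
$$\mathbf b(w)=\mathbb EG(\xi),\qquad\mathbf H(w)=\mathbb E\operatorname{sym}\nabla G(\xi),$$
$$\mathbf R(w)=\mathbf H(w)-I+W,\qquad\mathcal A(w)=(2\mathbf b(w),\mathbf R(w)).$$
Differentiating the Gaussian density shows that these maps are smooth, with polynomially bounded Lipschitz constants on $\{\|W\|\le1/2\}$.

Call $w$ *regular* if $\|W\|$ and $\|\mathbf H(w)-I\|$ are at most $1/100$, and *central* if both are at most $1/200$. Since $\mathbf H(0)=P$, the point $0$ is central. Put $r=1/(2000\ell)$.

**Lemma B.1.** *(i) For regular $w,w'$,*
$$\langle\mathcal A(w)-\mathcal A(w'),w-w'\rangle\ge\tfrac14\|W-W'\|_F^2.$$

*(ii) Every point within distance $r$ of a central point is regular.*

*(iii) For regular $w$ and any direction $e=(a,E)$,*
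$$\langle\mathcal A'(w)e,e\rangle\ge\max\big\{0,\tfrac12\|a\|^2-20\ell^3\|E\|_{4/3}^2\big\}+\tfrac14\|E\|_F^2\ge\frac{\|e\|^2}{320\ell^3\sqrt n}.$$

*Proof.* (i) Put $\Delta=W-W'$ and $C=(\Gamma+\Gamma')/2-\Delta^2/6$. There is a Gaussian coupling with cross-covariance $C$, because the resulting covariance of $(\xi+\xi',\xi-\xi')$ is
$$\begin{pmatrix}2(\Gamma+\Gamma')-\Delta^2/3&\Delta\\\Delta&\Delta^2/3\end{pmatrix}\succeq\begin{pmatrix}3I&\Delta\\\Delta&\Delta^2/3\end{pmatrix}\succeq0.$$
Proposition 2.2 and the monotonicity of $G$ give
$$\langle\mathcal A(w)-\mathcal A(w'),w-w'\rangle\ge\|\Delta\|_F^2-\tfrac13\langle\mathbf H(w)+\mathbf H(w'),\Delta^2\rangle\ge\tfrac14\|\Delta\|_F^2.$$

(ii) Let a dot denote the derivative at a regular point in direction $e=(a,E)$. For a unit vector $p$, we have $p^\top\dot{\mathbf H}p=\mathbb E[\phi\chi]$, where $\phi=p^\top\nabla G(\xi)p\in[0,6/\mu]$ and
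$$\chi=\langle\tilde a,\zeta\rangle+\tfrac12(\zeta^\top\tilde E\zeta-\operatorname{tr}\tilde E).$$
Here $\zeta=\Gamma^{-1/2}(\xi-u)$, $\tilde a=\Gamma^{-1/2}a$, and $\tilde E=\Gamma^{-1/2}E\Gamma^{-1/2}$. If $\|e\|=1/4$, then
$$\ln\mathbb E\exp\chi=\tfrac12\tilde a^\top(I-\tilde E)^{-1}\tilde a-\tfrac12\big(\ln\det(I-\tilde E)+\operatorname{tr}\tilde E\big)\le\|\tilde a\|^2+\|\tilde E\|_F^2\le\ln2.$$
Pointwise, $\phi\chi\le\phi\ln(6/\mu)+\exp\chi$. Also $\mathbb E\phi\le2$. Applying these bounds to $\pm e$ and rescaling gives
$$\|\dot{\mathbf H}\|\le8(1+\ln(6/\mu))\|e\|\le10\ell\|e\|.\tag{5}$$
Integrate (5) along a segment from a central point, up to its first exit from the regular set. No exit can occur before distance $r$.

(iii) Put $\psi=a+\frac12E\Gamma^{-1}(\xi-u)$, and define the seminorm $\nu(a,E):=(\mathbb E\langle\nabla G(\xi)\psi,\psi\rangle)^{1/2}$. Apply Proposition 2.2 to $\xi'=\xi+s\psi$, for which
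$$\Gamma'=\Gamma+sE+\tfrac{s^2}4E\Gamma^{-1}E,\qquad C=\Gamma+\tfrac s2E.$$
Dividing by $s^2$ and letting $s\to0$, we obtain by dominated convergence
$$\nu(a,E)^2=\langle\dot{\mathbf b},a\rangle+\tfrac12\langle\dot{\mathbf H},E\rangle+\tfrac14\langle\mathbf H,E\Gamma^{-1}E\rangle.\tag{6}$$
Hence $\langle\mathcal A'(w)e,e\rangle\ge2\nu(a,E)^2+\frac14\|E\|_F^2$. With $a=0$, (5) and (6) give $\nu(0,E)^2\le10\ell\|E\|_F\|E\|_1$.

Order the eigenvalues of $E$ by decreasing modulus, and let $E_j$ be the part of $E$ with indices in $[2^j,2^{j+1})$. Its eigenvalues have modulus at most $2^{-3j/4}\|E\|_{4/3}$, so $\|E_j\|_F\|E_j\|_1\le\|E\|_{4/3}^2$. There are at most $\ell$ parts. The triangle inequality gives $\nu(0,E)^2\le10\ell^3\|E\|_{4/3}^2$.

The first inequality in (iii) now follows from $2\nu(a,E)^2\ge\nu(a,0)^2-2\nu(0,E)^2$ and $\nu(a,0)^2\ge\|a\|^2/2$. For the second, use $\|E\|_{4/3}^2\le\sqrt n\|E\|_F^2$ and $\max\{0,s\}\ge s/(160\ell^3\sqrt n)$. ∎

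**Lemma B.2.** *Let $U$ be the closed $r/2$-neighborhood of a polynomially bounded segment, and suppose $\|W\|_F\le r$ on $U$. Let $1/\eta$ be polynomially bounded. With probability at least $1-\eta$, one round of polynomially many queries estimates $\mathbf b$ and $\mathbf H$ within $\eta$ on all of $U\cup\{0\}$.*

*Proof.* By Lipschitz continuity, it suffices to treat a finite net whose cardinality has polynomially bounded logarithm. Choose polynomially many centers $u_0$ so that each relevant $u$ is within $r$ of one of them. Evaluate $G$ at independent samples from each $N(u_0,I)$.

Let $\rho_w$ be the density of $N(u,\Gamma)$ with respect to $N(u_0,I)$. Since $\|u-u_0\|,\|W\|_F\le r$, a Gaussian integral gives $\mathbb E\rho_w^4=O(1)$. Thus
$$\rho_w(\xi)G(\xi)\qquad\text{and}\qquad\rho_w(\xi)\operatorname{sym}\big(G(\xi)(\xi-u)^\top\Gamma^{-1}\big)$$
are unbiased estimators of $\mathbf b(w)$ and $\mathbf H(w)$, with polynomially bounded variances.

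For each entry, take the median of $k$ independent block averages, each over polynomially many samples. By Chebyshev's and Hoeffding's inequalities, it misses the required accuracy with probability at most $e^{-k/8}$. A polynomial $k$ permits a union bound over all entries and net points, using the same samples throughout. ∎

## Appendix C. Proof of Lemma 3.3

Keep the notation of Appendix B, and suppose $\lambda<1/\mu$. A pair $(h,w)$ with $0\le h\le\bar h$ determines the state
$$\lambda^+=\lambda/(1-h),\qquad x^+=x+Su,\qquad\Sigma^+=S\Gamma S.$$
For this state, $n\lambda Sb^+=\mathbf b(w)$, and $P^+$ is orthogonally similar to $\hat P:=(1-h)^{-1}\Gamma^{1/2}\mathbf H(w)\Gamma^{1/2}$.

We study the zeros of
$$\Psi_h(w):=\big(u-hS^{-1}(z^+-x),\ W+h\sinh(\beta\mathbf R(w))\big).$$
The first component vanishes precisely when the step is exact. Since $S^{-1}z^+=S^{-1}y-\Sigma^{-1}\mathbf b(w)/(n(1-h))$ and $\Phi$ is convex,
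$$\langle\mathcal A(w)-\mathcal A(w'),\Psi_h(w)-\Psi_h(w')\rangle\ge\langle\mathcal A(w)-\mathcal A(w'),w-w'\rangle.\tag{7}$$
At a regular zero, define
$$\Theta:=hn\|z^+-z\|^2+\langle\mathcal A(w)-\mathcal A(0),w\rangle+hD(\mathbf R(0),\mathbf R(w)).$$
By Lemma B.1(i), all three terms are nonnegative and $\|W\|_F^2\le4\Theta$.

**Lemma C.1.** *There are $h^*\in(0,\bar h]$ and a continuous path $w_h$, $0\le h\le h^*$, of central zeros of $\Psi_h$, with $w_0=0$ and $\Theta(h)\le\kappa$. Either $h^*=\bar h$ or $\Theta(h^*)=\kappa$. For $h>0$ on this path, the new state is admissible and*
$$V^+\le V-\frac{\Theta(h)}{2h}+60hn.\tag{8}$$

*Proof.* Consider any regular zero with $0<h\le\bar h$ and $\Theta\le\kappa$. The equation for $W$ gives
$$-\tfrac1h\langle\mathbf R(w)-\mathbf R(0),W\rangle=\Phi(\mathbf R(w))-\Phi(\mathbf R(0))+D(\mathbf R(0),\mathbf R(w)).$$
Combining this with Lemma 3.1(ii), we obtain
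$$2n\mathcal E^++\Phi(\mathbf R(w))=V-\Theta/h.\tag{9}$$
Next, omitting the argument $w$, put
$$Z:=\hat P-I-\mathbf R=\tfrac h{1-h}\Gamma^{1/2}\mathbf H\Gamma^{1/2}+\Gamma^{1/2}(\mathbf H-I)\Gamma^{1/2}-(\mathbf H-I).$$
Write $s=\|W\|_F\le2\sqrt\kappa$. Regularity and $\|\Gamma^{1/2}-I\|_F\le s$ give $\|Z\|_F\le2h\sqrt n+s/40\le3\sqrt\kappa$.

By Weyl's eigenvalue inequality, on the segment from $\mathbf R$ to $\mathbf R+Z$,
$$\|\nabla\Phi\|_F\le e^{\beta\|Z\|}\|\cosh\beta\mathbf R\|_F\le2(s/h+\sqrt n).$$
Consequently,
$$\Phi(P^+-I)-\Phi(\mathbf R)\le2\Big(\frac sh+\sqrt n\Big)\Big(2h\sqrt n+\frac s{40}\Big)\le\frac{s^2}{8h}+60hn.$$
With (9) and $s^2\le4\Theta$, this proves (8).

The new state is therefore admissible, so $\|\hat P-I\|\le1/400$ by Lemma 3.2. Hence $\|\mathbf H-I\|\le1/400+5\sqrt\kappa\le1/200$, and $w$ is central. Also $\|Su\|\le h\|z-x\|+\sqrt{h\Theta/n}$. All such zeros thus lie in one compact subset of the interior of the regular set.

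By (7) and Lemma B.1(iii), the derivative of $\Psi_h$ in $w$ is invertible at regular points. The implicit function theorem starts a branch at $(h,w)=(0,0)$. By the compactness just shown, it continues until $h=\bar h$ or $\Theta=\kappa$. ∎

The path may travel much farther than $r$, so one ball of samples need not cover it. The next lemma shows that it is nearly straight.

**Lemma C.2.** *If $0<h_2\le h^*$ and $h_1=\theta h_2$ with $\theta\in[1/4,1/2]$, then $\|w_{h_2}-w_{h_1}/\theta\|\le r/16$.*

*Proof.* Use subscripts $0,1,2$ for values at $h=0,h_1,h_2$. Put
$$e=(a,E):=\theta w_2-w_1,\qquad\bar{\mathcal A}:=(1-\theta)\mathcal A_0+\theta\mathcal A_2,$$
and assume $e\ne0$. Let $s=\min\{1/2,r/\|e\|\}$ and $p=w_1+se$. The segment from $w_1$ to $p$ is regular.

Apply Lemma B.1(i) to $(p,0)$ and $(p,w_2)$, and add the results with weights $1-\theta$ and $\theta$:
$$0\le\langle\mathcal A(p)-\bar{\mathcal A},p-\theta w_2\rangle+\theta(1-\theta)\langle\mathcal A_2-\mathcal A_0,w_2\rangle.$$
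Since $p-\theta w_2=-(1-s)e$, it follows that
$$\langle\mathcal A(p)-\mathcal A_1,e\rangle+\langle\mathcal A_1-\bar{\mathcal A},e\rangle\le\kappa/2.\tag{10}$$

We bound the vector and matrix parts of the second term separately. Exactness gives $Sa=h_1(z_2-z_1)$, and by definition $\lambda b_i=(1-h_i)(y-z_i)$. The vector part is therefore
$$2nh_1\big\langle(1-h_1)(z_2-z_1)-(1-\theta)(z_2-z),\,z_2-z_1\big\rangle\ge-nh_1\|z_2-z\|^2.$$

Put $Y=\sinh\beta\mathbf R_1-\sinh\beta\mathbf R_2$ and $J=\langle Y,\mathbf R_1-\mathbf R_2\rangle\ge0$. Then $E=h_1Y$. The matrix part is $h_1\theta J+h_1(1-\theta)\langle\mathbf R_1-\mathbf R_0,Y\rangle$, and
$$\langle\mathbf R_1-\mathbf R_0,Y\rangle=D(\mathbf R_0,\mathbf R_1)+D(\mathbf R_1,\mathbf R_2)-D(\mathbf R_0,\mathbf R_2)\ge-D(\mathbf R_0,\mathbf R_2).$$
Since $\Theta(h_2)\le\kappa$, the second term of (10) is at least $h_1J/4-\kappa/2$. Lemma B.1(iii), applied to the first term, now yields
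$$s\max\big\{0,\tfrac12\|a\|^2-20\ell^3\|E\|_{4/3}^2\big\}+h_1J/4\le\kappa.\tag{11}$$

For $i=1,2$, we have $h_1\|\cosh\beta\mathbf R_i\|_F\le\|W_i\|_F+\bar h\sqrt n\le3\sqrt\kappa$. Proposition 2.3 and (11) give
$$\|E\|_F^2\le\|E\|_{4/3}^2\le3\beta\sqrt\kappa\,h_1J\le4\kappa.$$
Substituting this in (11), we find
$$\min\{\|e\|^2/2,\ r\|e\|\}=s\|e\|^2\le100\ell^3\kappa=4\cdot10^{-5}r^2.$$
Hence $\|e\|\le r/64$. Divide by $\theta$. ∎

*Proof of Lemma 3.3.* By (3) and (8), $\Theta(h)/h$ is polynomially bounded along the path. Hence so are $1/h^*$ and $\|w_h\|/\sqrt h$. We can therefore fix in advance an $h_0$, with $1/h_0$ polynomially bounded, such that $h_0\le h^*/2$ and $\|w_{h_0}\|\le r/16$.

Let $\Xi(h,w)$ be the left side of (4). By Lemma C.1 and $\Theta\ge hnd^2$,
$$\Xi(h^*,w_{h^*})\le60h^*n.\tag{12}$$
The function $\Xi$ can be computed from $\mathbf b$ and $\mathbf H$ at $0$ and $w$. Indeed, $x^\star$ cancels from $V^+-V$, because
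$$\mathcal E=\tfrac12\|z\|^2+\lambda\langle b,x\rangle+\tfrac12\|x^\star\|^2-\langle y,x^\star\rangle.$$

Put $h_j=2^jh_0$ and $\tilde w_0=0$. Round $j=0,1,\dots$ proceeds as follows.

1. Apply Lemma B.2 to the $r/2$-neighborhood $U_j$ of the segment $[2\tilde w_j,4\tilde w_j]$.
2. If some $(h,w)\in[h_0,\bar h]\times U_j$ has estimated $\Xi$ at most $61hn$, return the corresponding state.
3. Otherwise choose $\tilde w_{j+1}$ within $r/2$ of $2\tilde w_j$ with estimated $\|\Psi_{h_{j+1}}\|\le\sqrt\eta$.

Here $\eta$ is a sufficiently large fixed power of $\mu$. Suppose that all applications of Lemma B.2 succeed.

*The test in step 2 is accurate.* All terms of $\Xi$ other than $\Phi(P^+-I)\ge0$ are polynomially bounded, with polynomially bounded sensitivity to the estimated data. If either $\Xi$ or its estimate is at most $61hn$, then the corresponding value of $\Phi(P^+-I)$ is polynomially bounded too. By Weyl's inequality, estimation changes that value by a factor $e^{O(\beta\eta)}$. So in this case the error in $\Xi$ is at most $h_0n$. Every returned state satisfies (4), and by (12) the test succeeds whenever $w_{h^*}\in U_j$.

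*The procedure follows the path.* We show by induction that, whenever round $j$ is reached,
$$h_j\le h^*/2\qquad\text{and}\qquad\|\tilde w_j-w_{h_j}\|\le r/16.$$
This holds for $j=0$. It also implies that $U_j$ meets the hypotheses of Lemma B.2, since $4(2\sqrt\kappa+r/16)+r/2\le r$.

If $h_j\ge h^*/4$, Lemma C.2 places $w_{h^*}$ within $5r/16$ of $(h^*/h_j)\tilde w_j$. Then $w_{h^*}\in U_j$, and the procedure stops.

Otherwise $h_{j+1}\le h^*/2$. Lemma C.2 places $w':=w_{h_{j+1}}$ within $3r/16$ of $2\tilde w_j$. The ball searched in step 3 thus contains $w'$ and lies within distance $r$ of it, so it consists of regular points.

On this ball, the error in estimating $\Psi_{h_{j+1}}$ is $\eta$ times a polynomially bounded factor. To see this, note that $\sinh(\beta\,\cdot)$ is $\beta e^{12\ell}$-Lipschitz in Frobenius norm on symmetric matrices of operator norm at most $3/100$. The error is therefore at most $\sqrt\eta$. Hence $w'$ qualifies in step 3, and any qualifying $w$ has $\|\Psi_{h_{j+1}}(w)\|\le2\sqrt\eta$. By (7) and Lemma B.1(iii),
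$$\frac{\|w-w'\|^2}{320\ell^3\sqrt n}\le\|\mathcal A(w)-\mathcal A(w')\|\,\|\Psi_{h_{j+1}}(w)\|.$$
Since $\mathcal A$ has a polynomially bounded Lipschitz constant, the choice of $\eta$ gives $\|w-w'\|\le r/16$. This completes the induction.

The procedure stops within $O(\log(1/h_0))=O(\ell)$ rounds, and its failure probability is $O(\ell\eta)\le\mu$. ∎
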